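# The Limits of Sample-and-Gather: Conditionally Tight Bounds for Simulating Sparse Algorithms in the Low-Memory MPC Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The ruling set algorithms of Kothapalli, Pai and Pemmaraju (FSTTCS 2020) rest on their Sample-and-Gather theorem. It simulates $R$ rounds of an $\alpha$-sparse CONGEST algorithm in $O(R\log\log n/\sqrt{\log_\alpha n})$ rounds of Massively Parallel Computation (MPC) with $O(n^\varepsilon)$ memory per machine. We show that the square root cannot be improved, assuming the 1-vs-2 cycles conjecture for polynomial total memory. For $\varepsilon<1/2$, $\alpha=n^{o(1)}$, $2\le R\le\log n$ and node states of polylogarithmic size, the worst-case cost of the simulation on graphs of maximum degree $\Delta\ge4$ is
$$\Theta\left(\frac{R}{\max\{\sqrt{\log_\alpha n},\ \log_\Delta n\}}+\log R\right)$$
rounds. The lower bound does not assume component stability, and the upper bound is unconditional.

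Under the same conjecture, we also bound the cost of sampling the output of the sparsification procedures used for ruling sets. On directed graphs, for $\varepsilon<1/2$, Sparsify with parameter $f\ge\log n$ needs $\Omega(\sqrt{\log_f n})$ rounds. This is $\Omega(\log^{1/6}n)$ at the parameter used for 2-ruling sets. For $\varepsilon<1/4$, its degree-ordered variant admits no asymptotic round compression in the worst case, even on undirected graphs. These are lower bounds for simulating given procedures, not for the ruling set problem itself.

## 1 Introduction

In the MPC model [17], the input is spread over machines with $S$ words of memory each. The machines work in synchronous rounds, and each may send and receive $S$ words per round. For problems on graphs with $n$ nodes and $m$ edges, the value of $S$ matters a great deal.

Consider the problem of finding a *$\beta$-ruling set*: an independent set that has a member within distance $\beta$ of every node. The case $\beta=1$ is the maximal independent set (MIS) problem. With $S=\tilde O(n)$, an MIS can be found in $O(\log\log n)$ rounds [9] and a 2-ruling set in $O(1)$ rounds [5].

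The known bounds are much larger in the *low-memory* model, where $S=O(n^\varepsilon)$ for a constant $\varepsilon<1$. Ghaffari and Uitto [13] find an MIS in about $\sqrt{\log\Delta}$ rounds. Kothapalli, Pai and Pemmaraju [18] find a $\beta$-ruling set in $O(\beta\log^{1/(2^{\beta+1}-2)}\Delta\cdot\log\log n)$ rounds, which gives the exponent $1/6$ for $\beta=2$.

The main tool of [18] is a simulation theorem. Roughly, a distributed algorithm is $\alpha$-sparse if the neighbors that will send to a node $j$ rounds from now can be narrowed down to about $\alpha^j$ candidates. The next $\ell$ rounds at that node then depend on about $\alpha^{1+2+\dots+\ell}$ candidates. These fit on one machine when $\ell\approx\sqrt{\log_\alpha n}$.

This count describes only one way to simulate. Most of the candidates stay silent, and messages from only about $(\alpha\log n)^\ell$ of them reach the node. A simulation that paid only for those would give 2-ruling sets in $\mathrm{poly}(\log\log n)$ rounds. This raises the following question.

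> *Can sparse algorithms be compressed by a factor larger than $\sqrt{\log_\alpha n}$, if the MPC algorithm may use any method and any polynomial amount of total memory?*

### 1.1 Main Results

All our lower bounds assume the 1-vs-2 cycles conjecture (Conjecture 1). They hold against randomized algorithms with polynomial total memory, whether or not these are component-stable.

1. **The square root is optimal.** Let $\ell=\max\{\sqrt{\log_\alpha n},\log_\Delta n\}$. For $\varepsilon<1/2$, $\alpha=n^{o(1)}$, $\Delta\ge4$ and $R\le\ell\log n$, simulating an $\alpha$-sparse $R$-round algorithm needs $\Omega(R/\ell+\log R)$ rounds in the worst case (Theorem 5). For $\alpha=2$, $R=\log n$ and large $\Delta$, this is $\Omega(\sqrt{\log n})$. The best earlier bound we know of is $\Omega(\log R)$, from the hardness of connectivity [4].

2. **A matching simulation.** For every $\varepsilon<1$, $\alpha=n^{o(1)}$, and polylogarithmic $R$ and state size, $O(R/\ell+\log R)$ rounds suffice (Theorem 6). This removes the factor $\log\log n$ from the theorem of [18].

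3. **The sparsification procedures are hard.** For $\varepsilon<1/2$ and $f\ge\log n$, sampling the output of Sparsify [19] on directed graphs of in-degree $\Delta\le n/2$ needs $\Omega(\log_f\Delta/\sqrt{\log_f n})$ rounds (Theorem 10). For $\varepsilon<1/4$, sampling the output of DegOrderedSparsify [18] on undirected graphs of degree $\lfloor\sqrt n\rfloor$ needs $\Omega(\log_f n)$ rounds (Theorem 12). The second bound conflicts with one statement of [18], as we explain in Section 3.2.

As a consequence, for constant $\beta$ and $\Delta=n^{\Omega(1)}$, the exponent $1/(2^{\beta+1}-2)$ cannot be lowered by retuning the algorithm of [18] and applying a better general simulation theorem (Section 4). We do not prove a lower bound for ruling sets themselves, or for Sparsify on undirected graphs.

**Technical Contributions.** Our main idea is to simulate in the reverse direction. We show that an $\alpha$-sparse algorithm can perform one step of pointer jumping in $O(\sqrt{\log_\alpha n})$ rounds.

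To read one of $N$ values, a node broadcasts the address down a $d$-ary tree, and the value travels back up. Only one child of each tree node answers, but sparsity requires that this child be known in advance. Waiting for $\log_\alpha d$ rounds meets this requirement, and *a single wait serves all levels of the tree*. The read therefore takes $O(\log_dN+\log_\alpha d)$ rounds, and balancing the two terms gives the square root.

For Sparsify, we build the same tree from NOR gates. Random sampling makes some gates fire too early. The wait now makes it unlikely that any of the $d-1$ wrong children does so.

### 1.2 Other Related Work

Behnezhad et al. [3] simulate $R$ rounds on low-degree graphs in $O(R/\log_\Delta n+\log\log_\Delta n)$ MPC rounds. Theorem 5 also shows that the first term of this bound is necessary.

Lifting lower bounds from the LOCAL model [12, 8] turns a locality of $R$ into about $\log R$ MPC rounds, for component-stable algorithms. Chung, Ho and Sun [6] prove MPC lower bounds for functions defined through a random oracle. Without oracles some assumption is to be expected, since a superconstant lower bound for a problem in P would separate P from NC$^1$ [24].

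Later work on low-memory ruling sets includes deterministic algorithms [14, 16] and faster algorithms for low arboricity [2]. For orientation and related problems, the $\sqrt{\log n}$ bound has been beaten by exploiting the structure of fixed-threshold peeling [10, 21].

Several of our ingredients are classical:

- the mesh of trees as a network for parallel memory access [20];
- the encoding of NOR circuits by greedy independent sets [7];
- the encoding of circuits by degree thresholds [1];
- bundles of wires for computing with noisy gates [23].

Pipelined graph exponentiation was used for sparse graphs by Ghaffari, Grunau and Jin [11].

### 1.3 Technical Preliminaries

**Conventions.** Logarithms are binary, $[N]=\{0,\dots,N-1\}$, and "whp" means with probability at least $1-1/n$. Hidden constants may depend on $\varepsilon$. The parameters $\alpha,\Delta,R,f$ are computable functions of $n$. Machines have unbounded local time, and every MPC algorithm takes at least one round. Sorting, counting and batched lookups take $O(1)$ rounds, even when many machines request the same record [15].

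**The conjecture.** We use the standard form with polynomial total memory (see [22]).

**Conjecture 1.** For no constant $\gamma<1$ is there an MPC algorithm with $O(N^\gamma)$ memory per machine and polynomial total memory that distinguishes, whp and in $o(\log N)$ rounds, a cycle of length $N$ from two cycles of length $N/2$.

Accordingly, a task *needs $\Omega(B)$ rounds* if no algorithm with polynomial total memory solves it in $o(B)$ rounds. When proving such a bound by contradiction, we may assume $B\to\infty$.

Call $\pi:[N]\to[N]$ a *list function* if $\pi(0)=0$ and every nonzero element has at most one preimage. Powers of list functions are list functions. The next lemma is a routine variant of the diameter lower bound in [4].

**Lemma 2.** Assume Conjecture 1, and let $\gamma<1$ and $k=O(\log N)$. No $o(k)$-round algorithm with $O(N^\gamma)$ memory per machine and polynomial total memory outputs, for every list function $\pi$, a table of $\pi^{2^k}$ in which each bit is correct with probability at least $3/5$.

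*Proof.* Suppose there is such an algorithm. The bitwise majority of $O(\log N)$ parallel runs gives the whole table with probability $1-N^{-2}$.

Given one or two cycles on $M$ nodes in total, let $N=2M+1$. Number the oriented edges from $1$ to $2M$ and fix a node $s$. Let $\pi$ map $(a,b)$ to $0$ if $b=s$. Otherwise let it map $(a,b)$ to $(b,c)$, where $c$ is the other neighbor of $b$. With $\pi(0)=0$, this is a list function.

For $r\ge N$, the graph is connected exactly when $\pi^r$ is identically zero. We reach such a power with $\lceil(\log N)/k\rceil$ successive calls, which take $o(\log N)$ rounds in total. ∎

## 2 The Complexity of the Sample-and-Gather Simulation

We consider CONGEST algorithms that run for $R\le\mathrm{polylog}\,n$ rounds. The graph may be directed. Messages then follow arcs, and $\Delta$ bounds the in-degree. An undirected edge counts as two arcs.

Each node has a state of $\mathrm{polylog}\,n$ bits, which includes its ID, its input and all its random bits. The round number and the state determine whether the node *sends* and whether it *listens* in that round. Together with the recipient's ID, they also determine each message. A node that does not listen ignores all incoming messages. To *simulate* the algorithm is to compute the final states whp from the graph and the initial states.

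**Definition 3.** A *forecast* of node $v$ after round $t\ge0$ consists of two sets $S_t(v)$ and $L_t(v)$, computed from its state. It is correct if they contain all later rounds in which $v$ sends and listens, respectively.

For $\tau\in L_t(v)$, let $\mathrm{load}_t(v,\tau)$ be the number of in-neighbors $u$ of $v$ with $\tau\in S_t(u)$. For other $\tau$, let it be $0$. For $\alpha\ge2$, the algorithm is *$\alpha$-sparse* on an input if, whp, all forecasts are correct and
$$\mathrm{load}_t(v,\tau)\le K\alpha^{\tau-t}\qquad\text{for all }v\text{ and }t<\tau,$$
where $K=\mathrm{polylog}\,n$.

The definition in [18] is phrased in terms of probabilities. After round $t$, each node computes an upper estimate of its probability of sending in round $\tau$, and the estimate is exact for $\tau=t+1$. Let $\tilde A_\tau$ be the largest sum of these estimates over the neighbors of a node that updates its state in round $\tau$. The requirements amount to
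$$\text{(a)}\ \ \tilde A_{t+1}=O(\alpha\log n),\qquad\qquad\text{(b)}\ \ \tilde A_{\tau+1}\le\alpha\tilde A_\tau.$$

The simulation in [18] draws the random bits in advance and marks the nodes that may send. By a Chernoff bound, these marks obey the load bound above. Definition 3 adds two conditions that gathering uses: states are small, and the listeners can be forecast. As in the proof in [18], sparsity is needed only on the input being simulated. Our hard instances satisfy both Definition 3 and conditions (a) and (b).

### 2.1 Pointer jumping with a sparse algorithm

For $d,N\ge2$, let $h=\lceil\log_dN\rceil$. The tree $T(N,d)$ has the nodes $(j,\lfloor z/d^j\rfloor)$ for $0\le j\le h$ and $z\in[N]$. We call $j$ the *height*. For $j<h$, the parent of $(j,x)$ is $(j+1,\lfloor x/d\rfloor)$. There are $N$ leaves and at most $N+h\le2N$ other nodes.

**Lemma 4.** Let $2\le d<N$, $h=\lceil\log_dN\rceil$ and $w=\lceil\log_\alpha d\rceil$. There is an undirected graph with at most $5N^2$ nodes, maximum degree at most $2d$ and special nodes $r_u$ for $u\in[N]$, together with a deterministic CONGEST algorithm with $O(\log N)$-bit states, such that:

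1. given $\pi(u)$ at each $r_u$, the algorithm computes $\pi^{2^k}(u)$ at each $r_u$ in $k(2h+w)$ rounds;
2. it has correct forecasts with $\mathrm{load}_t(v,\tau)\le\min\{d,\,2\alpha^{\tau-t-1}\}$.

*Proof.* The graph is a $d$-ary mesh of trees. For each $u\in[N]$, take two copies of $T(N,d)$, called row $u$ and column $u$, and identify their roots as $r_u$. Identify leaf $v$ of row $u$ with leaf $u$ of column $v$, and call this node $(u,v)$. The bounds on size and degree follow.

One *jump* replaces the current function $\pi$ by $\pi^2$. It has three parts.

- **Down ($h$ rounds).** Each $r_u$ broadcasts $\pi(u)$ down row $u$ and column $u$. In each round the nodes of one height send, and only the nodes one level lower listen. Leaf $(u,v)$ learns $\pi(u)$ and $\pi(v)$. A node of row $u$ is *selected* if it lies on the path from $r_u$ to the leaf $(u,\pi(u))$. Every row node now knows whether it is selected.
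- **Wait ($w$ rounds).** No node sends or listens.
- **Up ($h$ rounds).** For $j=0,\dots,h-1$ in turn, the selected nodes of height $j$ send, and only the row nodes of height $j+1$ listen. A selected leaf sends the value it received from its column. Every other selected node forwards the value it has just received.

The selected leaf of row $u$ lies in column $\pi(u)$, so $r_u$ receives $\pi(\pi(u))$. Performing $k$ jumps gives part 1.

For part 2, let $L_t(v)$ consist of the later rounds in which $v$ is scheduled to listen. Let $S_t(v)$ consist of the later Down rounds in which $v$ sends and the later Up rounds in which it would send if selected. We make one exception: once the Down part of a jump is complete, an unselected node omits its Up round of that jump. These forecasts are correct.

If $\tau$ is a Down round, only the parents of a listener can contribute to its load. The load is then at most $2$.

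If $\tau$ is an Up round, only the children of the listener in its row can contribute, so the load is at most $d$. There are two cases.

- If $\tau-t\le w+1$, the Down part of this jump is complete after round $t$. At most one child is selected, so the load is at most $1$.
- If $\tau-t\ge w+2$, the load is at most $d\le\alpha^w\le\alpha^{\tau-t-1}$. ∎

**Theorem 5 (Lower bound).** Assume Conjecture 1 and fix $\varepsilon<1/2$. Let $2\le\alpha\le n^{o(1)}$ and $4\le\Delta\le n$. Put $\ell=\max\{\sqrt{\log_\alpha n},\log_\Delta n\}$, and let $2\le R\le\ell\log n$.

There are an $R$-round CONGEST algorithm and a family of undirected $n$-node inputs of maximum degree at most $\Delta$ with the following properties. On these inputs the algorithm is $\alpha$-sparse and satisfies (a) and (b). Simulating it on them with $O(n^\varepsilon)$ memory per machine needs $\Omega(R/\ell+\log R)$ rounds.

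*Proof.* Let
$$N=\left\lfloor\sqrt{n/6}\right\rfloor,\qquad d=\min\left\{\lfloor\Delta/2\rfloor,\ \left\lceil\alpha^{\sqrt{\log_\alpha n}}\right\rceil\right\}.$$
Then $2\le d\le n^{o(1)}$, and the quantities in Lemma 4 satisfy $2h+w=O(\ell)$. We define one input for each list function $\pi$ on $[N]$.

*Case 1: $R/\ell\ge\log R$.* Use Lemma 4 with $k=\min\{\lfloor R/(2h+w)\rfloor,\lceil\log N\rceil\}$. The value $\pi(u)$ can be made part of the ID of $r_u$.

*Case 2: $R/\ell<\log R$.* Let $k=\lfloor\log R\rfloor$. Take the nodes $(j,u)$ for $0\le j\le2^k$ and nonzero $u\in[N]$. For $j\ge1$, join $(j,u)$ to $(j-1,\pi(u))$ whenever $\pi(u)\ne0$. The maximum degree is at most $2$. Since $R\le\log^2n$, there are at most $5N^2$ nodes.

Node $(0,u)$ starts with the value $u$. In round $j$, layer $j-1$ sends its values and layer $j$ listens. A listener adopts the value it hears, or $0$ if it hears none. By induction, $(j,u)$ obtains $\pi^j(u)$. With this fixed schedule as the forecast, all loads are at most $1$.

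In both cases the nodes are idle in any remaining rounds, and a node that does not listen leaves its state unchanged.

*Conditions (a) and (b).* Let the estimate of node $u$ for round $\tau$ be $1$ if $\tau\in S_t(u)$, and $0$ otherwise. This is exact for $\tau=t+1$.

Condition (b) compares consecutive maxima, so we add a component that fixes those maxima. It is a star with $2d$ leaves whose center listens and updates its state in every round. Each leaf sends a dummy message with probability $1/d$ per round. It uses $\min\{1,\alpha^{j-1}/d\}$ as its upper estimate $j$ rounds ahead.

The sum of the estimates at the center is $\min\{2d,2\alpha^{j-1}\}$, which is at least the sum at any other listener. Hence $\tilde A_{t+j}$ equals this value, and (a) and (b) hold. The star also satisfies Definition 3, because each leaf knows its own random bits and whp only $O(\log n)$ leaves send in any round. Finally, add isolated nodes to bring the total to $n$.

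*The reduction.* Suppose that a simulation takes $o(B)$ rounds, where $B=R/\ell+\log R$. Then $B\to\infty$, and in both cases $k=\Omega(B)$ and $k=O(\log N)$.

Given $\pi$ on $[N]$, take $n=6N^2$, build the input in $O(1)$ rounds, and run the simulation. This computes $\pi^{2^k}$ in $o(k)$ rounds with $O(N^{2\varepsilon})$ memory per machine. Since $2\varepsilon<1$, this contradicts Lemma 2. ∎

### 2.2 A matching simulation

The simulation of [18] restarts its ball doubling in every phase. We instead work on several future phases at once. Forecasts for later phases are coarser, but the balls kept for those phases have smaller radius.

**Theorem 6 (Upper bound).** Fix $0<\varepsilon<1$. Let $2\le\alpha\le n^{o(1)}$, $\Delta\ge2$ and $2\le R\le\mathrm{polylog}\,n$, and let $\ell$ be as in Theorem 5. An $R$-round algorithm that is $\alpha$-sparse in the sense of Definition 3 can be simulated in $O(R/\ell+\log R)$ rounds, with $O(n^\varepsilon)$ memory per machine and $\tilde O(m+n^{1+\varepsilon})$ total memory.

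*Proof.* Assume that the high-probability event of Definition 3 holds. Let $\lambda=2^H$ be the largest power of two not exceeding $\min\{\varepsilon\ell/8,R\}$. *Phase $q\ge0$* consists of the rounds $q\lambda+1,\dots,(q+1)\lambda$. We pad the last phase with idle rounds and ignore all phases beyond it.

We use forecasts only at the times $q\lambda$, and we intersect each one with its predecessors. This keeps them correct and does not increase any load.

Define a directed acyclic graph $D_q$ on the pairs $(v,\tau)$ with $\tau\ge q\lambda$. For $\tau>q\lambda$, the pair $(v,\tau)$ has an arc to $(v,\tau-1)$. It also has an arc to $(u,\tau-1)$ for each $u$ counted in $\mathrm{load}_{q\lambda}(v,\tau)$. The state of $v$ after round $\tau$ is determined by the states at the heads of these arcs, and $D_{q+1}$ is a subgraph of $D_q$.

The *$r$-cone* of a pair is the union of the paths of length at most $r$ that start at it. We maintain the following invariant.

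> **Invariant $q$.** All states after round $q\lambda$ are known. For every $0\le j\le H$, every node $v$, and every round $\tau$ of phase $q+j$ that is divisible by $\lambda/2^j$, one machine stores the $(\lambda/2^j)$-cone of $(v,\tau)$ in $D_q$.

**Claim.** Every cone in the invariant has $O(n^{\varepsilon/4})$ arcs.

The out-degrees in such a cone are at most $2K\alpha^{(j+1)\lambda}$, and also at most $\Delta+1\le\Delta^2$. Since $j+1\le2^j$, the number of arcs is at most
$$2\min\left\{(2K)^\lambda\alpha^{\lambda^2},\ \Delta^{2\lambda}\right\}.$$
If $\ell=\sqrt{\log_\alpha n}$, then $(2K)^\lambda=n^{o(1)}$ and $\alpha^{\lambda^2}\le n^{\varepsilon/64}$. If $\ell=\log_\Delta n$, then $\Delta^{2\lambda}\le n^{\varepsilon/4}$. This proves the claim.

Two operations each take $O(1)$ rounds.

- *Start a phase.* Form all its 1-cones by checking each arc of the input against the forecasts of its endpoints.
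- *Double a phase.* Suppose that its $r$-cones are stored at all its rounds divisible by $r$, where $r\le\lambda/2$ is a power of two. For each $\tau$ divisible by $2r$, the cone of $(v,\tau)$ fetches the cones of its pairs $(u,\tau-r)$. These belong to the same phase and are stored. The union is the $2r$-cone of $(v,\tau)$.

To establish Invariant 0, start phases $0,\dots,H$ and double phase $j$ exactly $H-j$ times. Done in parallel, this takes $O(H+1)$ rounds.

To pass from Invariant $q$ to Invariant $q+1$, proceed as follows.

1. Each $\lambda$-cone of phase $q$ fetches the states of its pairs at time $q\lambda$ and is evaluated locally. This gives all states, and hence all forecasts, after round $(q+1)\lambda$.
2. Each remaining cone fetches the new forecasts of its nodes and shrinks to the corresponding cone in $D_{q+1}$.
3. Double phases $q+1,\dots,q+H$, and start phase $q+H+1$.

This takes $O(1)$ rounds, so the total is $O(H+\lceil R/\lambda\rceil)=O(\log R+R/\ell)$. There are $O(nR)$ cones, and by the claim each fetches $\tilde O(n^{\varepsilon/2})$ words at a time. Scanning the input to start a phase uses $\tilde O(m+n)$ further words. Both memory bounds follow. ∎

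## 3 Lower Bounds for the Sparsification Procedures

The algorithm in Theorem 5 was designed to be hard. We now turn to the procedures used for ruling sets.

Fix a constant $c\ge3$. For a parameter $f\ge2$, put
$$p_i=\min\{1,\ cf^i\ln n/\Delta\}.$$
The procedure Sparsify$(G,f)$ of [19] starts with all nodes active and $U=\emptyset$. In iteration $i=1,\dots,\lceil\log_f\Delta\rceil$, each active node joins $U$ with probability $p_i$. The nodes that join and their neighbors then become inactive. The output is $U$. On a directed graph, a joining node deactivates its out-neighbors, and $\Delta$ is the maximum in-degree.

We draw all coins in advance, so that each node *has heads* in iteration $i$ with probability $p_i$. An MPC algorithm *samples* a procedure if, on every input, its output is within total variation distance $1/3$ of the output of the procedure.

### 3.1 Sparsify on directed graphs

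The speedup from Sample-and-Gather does not depend on the edges being undirected.

**Lemma 7.** Sparsify$(G,f)$ is $f$-sparse on every directed graph. Hence, for $f=n^{o(1)}$, it can be sampled in $O(\log_f\Delta/\sqrt{\log_fn}+\log\log n)$ rounds.

*Proof.* An iteration is one round, in which joining nodes send and active nodes listen. An inactive node has empty forecasts. An active node puts all later rounds in $L_t$, and it puts those in which it has heads in $S_t$.

A node with more than $\Delta/f^t$ active in-neighbors at the start of iteration $t$ stays active with probability at most $n^{-c}$. So whp every node that is active after iteration $t$ has at most $\Delta/f^t$ active in-neighbors.

The coins of iteration $\tau>t$ are independent of which nodes these are. The load therefore has expectation at most $cf^{\tau-t}\ln n$, and it is $O(f^{\tau-t}\log n)$ whp by a Chernoff bound. Now apply Theorem 6. ∎

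For the lower bound, we first isolate the kind of circuit that Sparsify evaluates.

**Definition 8.** A *timed circuit* is a directed acyclic graph of *gates*, with integer times $t(g)$ that strictly increase along arcs. Under *noise $F$*, the gates receive independent random integers $\mathrm{lead}(g)\ge0$ with $\Pr[\mathrm{lead}(g)\ge j]\le F^{-j/2}$. A *run* is any choice of firing gates that obeys two rules.

- **(R1)** If no input of $g$ fires, then $g$ fires.
- **(R2)** If an input $g'$ of $g$ fires and $\mathrm{lead}(g)<t(g)-t(g')$, then $g$ does not fire.

In particular, a gate with lead $0$ computes the NOR of its inputs.

**Lemma 9.** Let $2\le N\le n$ and $\log^8n\le F\le n$. There is an integer $P=O(\sqrt{\log_Fn})$ such that the following holds for all $k\le\log n$ and $\pi:[N]\to[N]$.

There is a timed circuit with at most $N^2\,\mathrm{polylog}\,n$ gates, fan-in $2^{O(\sqrt{\log F\log n})}$ and times in $[0,kP]$. Under noise $F$, with probability $1-o(1)$, every run gives each bit of $\pi^{2^k}$ as the majority value of a designated set of gates. The circuit is obtained from one that does not depend on $\pi$ by deleting the input gates that correspond to zero bits of $\pi$.

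*Proof.* Set
$$L=\lceil\log N\rceil,\quad\kappa=\lceil2\log n\rceil,\quad a=\left\lceil\sqrt{\log F\log n}\right\rceil,\quad d=2^a,$$
$$h=\lceil\log_dN\rceil,\quad w=1+\lceil2a/\log F\rceil,\quad P=3+w+h.$$
Write $\pi_s=\pi^{2^s}$.

For $0\le s\le k$, $u\in[N]$ and $b\in[L]$, the *bundle* $(s,u,b)$ consists of $\kappa^2$ gates at time $sP$. We call $s$ its level. One of these gates is *correct* if it fires exactly when bit $b$ of $\pi_s(u)$ is $1$. The bundle is *good* if fewer than $\kappa$ of its gates are incorrect.

Gates of level $0$ have no inputs and are deleted when their bit is $0$. A deleted gate counts as not firing, so these bundles are good.

*Decoders.* A decoder for a bundle of level $s$ splits the bundle into $\kappa$ groups of size $\kappa$. It has three layers:

- at time $sP+1$, one gate per group, with that group as its inputs;
- at time $sP+2$, a gate $y$ whose inputs are these $\kappa$ gates;
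- at time $sP+3$, a gate $\bar y$ whose input is $y$.

If all these gates have lead $0$, then $y$ fires exactly when every group contains a firing gate. In a good bundle, every group contains a correct gate, and some group contains only correct gates. So $y$ then equals the represented bit, and $\bar y$ equals its negation.

*Modules.* Each gate of the bundle $(s+1,u,b)$ is the root of its own *module*, and different modules share no gates. A module contains:

- an *address decoder* for each bundle $(s,u,i)$ with $i\in[L]$;
- a *data decoder* for each bundle $(s,v,b)$ with $v\in[N]$;
- one gate for each node $(j,x)$ of $T(N,d)$, at time $sP+3+w+j$.

The tree gate $(j,x)$ has its children as inputs. For each position $i$ with $aj\le i<L$, it also has one input from address decoder $i$. This input is $y$ if bit $i$ of $xd^j$ is $0$, and $\bar y$ otherwise. Thus, when the address decoders are right, a tree gate has no firing address input exactly when it lies on the path from the root to leaf $\pi_s(u)$. Call this the *true path*.

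Finally, leaf $v$ has one input from data decoder $v$. This input is $y$ if $h$ is odd, and $\bar y$ if $h$ is even. The bounds on size, fan-in and times follow from the construction.

A module is *clean* if both of the following hold:

1. all gates in the address decoders, in data decoder $\pi_s(u)$, and on the true path have lead $0$;
2. the remaining children of gates on the true path, at most $dh$ in number, have lead less than $w$.

**Claim.** If all bundles of level $s$ are good, then the root of a clean module of level $s+1$ is correct.

By condition 1, the address decoders and data decoder $\pi_s(u)$ are right. Each child in condition 2 has a firing address input whose time is at least $w$ earlier. By (R2), that child does not fire, whatever happens in its subtree. Hence each of the $h+1$ gates on the true path negates the value passed up from below. By the choice of the data input, the root equals bit $b$ of $\pi_s(\pi_s(u))$. This proves the claim.

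Since $F^{-(w-1)/2}\le1/d$ and $h\le L$, a module fails to be clean with probability at most
$$\eta=\big((L+1)(\kappa+2)+h+1\big)F^{-1/2}+dhF^{-w/2}=O(\log^{-2}n).$$
Whether a module is clean depends only on the leads of a fixed set of its own gates, so these events are independent. The probability that at least $\kappa$ modules of a given bundle are not clean is at most
$$\binom{\kappa^2}{\kappa}\eta^\kappa\le(e\kappa\eta)^\kappa\le2^{-\kappa}\le n^{-2}.$$
By a union bound, with probability $1-o(1)$ this happens for none of the $kNL$ bundles of positive level. The claim and induction on $s$ then show that every bundle is good. The bundles of level $k$ are the designated sets. ∎

**Theorem 10.** Assume Conjecture 1 and fix $\varepsilon<1/2$. Let $f\ge2$, $\Delta\le n/2$ and $\bar f=\max\{f,\log n\}$. With $O(n^\varepsilon)$ memory per machine, sampling Sparsify$(G,f)$ on $n$-node directed graphs of maximum in-degree $\Delta$ needs
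$$\Omega\left(\log_{\bar f}\Delta\Big/\sqrt{\log_{\bar f}n}\right)$$
rounds.

*Proof.* Choose $\gamma\in(\varepsilon,1/2)$ and let $\delta=(1-2\gamma)/2$. Given a list function $\pi$ on $[N]$, take $n=\lceil N^{1/\gamma}\rceil$. Let $F=f^q$, where $q$ is the least positive integer with $f^q\ge\log^8n$. The claimed bound is $\Theta(B)$ for
$$B=\frac{\log\Delta}{\sqrt{\log F\log n}}.$$

Suppose that a sampler takes $o(B)$ rounds. Then $B\to\infty$, so $F\le n$, and both $F$ and the fan-in in Lemma 9 are $\Delta^{o(1)}$. Apply that lemma with $k=\lfloor\delta\log_F\Delta/P\rfloor=\Omega(B)$.

*The graph.* Give each gate $g$ the *deadline*
$$i(g)=\lfloor\log_f\Delta\rfloor-q\,(kP-t(g)).$$
This is a valid iteration, because $i(g)\ge(1-\delta)\log_f\Delta-1\ge1$.

Replace $g$ by an independent set $C_g$ of $\lceil\Delta/f^{i(g)}\rceil\le2F\Delta^\delta$ nodes. For each input $g'$ of $g$, add all arcs from $C_{g'}$ to $C_g$. The in-degrees are at most $\Delta^{\delta+o(1)}\le\Delta$. The number of nodes is at most $n^{2\gamma+\delta+o(1)}=o(n)$. Add a separate star with $\Delta$ arcs into its center, and pad with isolated nodes to reach $n$.

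*The execution is a run.* Say that $g$ fires if $C_g$ meets $U$. Let $\tau(g)$ be the first iteration in which a node of $C_g$ has heads. The nodes of $C_g$ have the same in-neighbors, so at the start of that iteration they are all active or all inactive. Hence $g$ fires exactly when no in-neighbor of $C_g$ has joined $U$ before iteration $\tau(g)$. In that case, a node of $C_g$ joins in iteration $\tau(g)$.

We have $\Pr[\tau(g)>i(g)]\le(1-p_{i(g)})^{|C_g|}\le n^{-c}$. So with probability $1-o(1)$, every gate satisfies $\tau(g)\le i(g)$. Define
$$\mathrm{lead}(g)=\max\big\{0,\ \lfloor(i(g)-\tau(g))/q\rfloor\big\}.$$
The leads are independent, and for $j\ge1$,
$$\Pr[\mathrm{lead}(g)\ge j]\le|C_g|\sum_{i\le i(g)-qj}p_i\le4c\ln n\cdot F^{-j}\le F^{-j/2}.$$

Suppose that $\tau(g)\le i(g)$ for all gates. Rule (R1) is immediate. For (R2), let an input $g'$ fire and let $\mathrm{lead}(g)<t(g)-t(g')$. Then
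$$\tau(g)>i(g)-q\,(t(g)-t(g'))=i(g')\ge\tau(g'),$$
so $g$ does not fire.

By Lemma 9 and a union bound, the majorities computed from $U$ give $\pi^{2^k}$ with probability $1-o(1)$. For the output of the sampler, this probability is at least $2/3-o(1)$. Building the graph and taking the majorities need $O(1)$ rounds. The memory per machine is $O(N^{\varepsilon/\gamma})$, so this contradicts Lemma 2. ∎

For $\log n\le f\le n^{o(1)}$, Theorem 10 matches Lemma 7 up to the additive $O(\log\log n)$. For $\Delta=n^{\Omega(1)}$ and the choice $f=2^{\log^{2/3}\Delta}$ of [18], the complexity is $\Theta(\log^{1/6}n)$.

The same construction applies to the *random greedy rule*. This rule scans the nodes in a uniformly random order and selects each node that has no selected in-neighbor.

**Corollary 11.** Assume Conjecture 1 and fix $\varepsilon<1/2$. Sampling the random greedy rule on directed graphs needs $\Omega(\sqrt{\log n/\log\log n})$ rounds.

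*Proof.* Use the graph above with $f=2$ and $\Delta=\lfloor n/2\rfloor$. Generate the order from independent uniform ranks in $[0,1]$. Say that a node has heads in iteration $i$ if its rank is at most $p_i$. The probability estimates used only independence between nodes and a union bound over iterations, so they still hold.

A gate fires exactly when its node of least rank is selected, which gives (R1). If $\tau(g)>\tau(g')$, the first node of $C_{g'}$ precedes all of $C_g$, which gives (R2). The rest of the proof is unchanged. ∎

### 3.2 DegOrderedSparsify on undirected graphs

Algorithm 1 of [18], DegOrderedSparsify, differs from Sparsify in one respect. Let $H_i$ be the set of active nodes that have at least $\Delta/f^i$ active neighbors at the start of iteration $i$. Only the nodes of $H_i$ and their active neighbors are *eligible* to join $U$ in that iteration.

Running the iterations one by one takes $O(\lceil\log_f\Delta\rceil)$ MPC rounds. The exact degree test makes this optimal in the worst case.

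**Theorem 12.** Assume Conjecture 1, fix $\varepsilon<1/4$, and let $f\ge2$. With $O(n^\varepsilon)$ memory per machine, sampling DegOrderedSparsify$(G,f)$ on undirected $n$-node graphs of maximum degree $\Delta=\lfloor\sqrt n\rfloor$ needs $\Omega(\log_fn)$ rounds.

*Proof.* Suppose that a sampler takes $o(\log_fn)$ rounds. Choose $\gamma\in(\varepsilon,1/4)$ and let $\delta=1/4-\gamma$. Given a list function $\pi$ on $[N]$, take
$$n=\lceil N^{1/\gamma}\rceil,\qquad k=\lfloor(\delta/2)\log_fn\rfloor-1,$$
so that $f^{2k+2}\le n^\delta$.

*The circuit.* We use an ordinary NOR circuit with $2k+1$ layers and wires only between consecutive layers. Layer $2s+1$ holds every bit of $\pi_s=\pi^{2^s}$ and its negation. In layer 1, a gate of value $1$ has no inputs, and a gate of value $0$ is deleted.

For all $u,v,b$ and $\sigma\in\{0,1\}$, layer $2s+2$ has a gate for the conjunction "$\pi_s(u)=v$ and bit $b$ of $\pi_s(v)$ is $\sigma$". Each conjunction is a NOR of gates in the preceding layer. The NOR of these gates over all $v$ says that bit $b$ of $\pi_{s+1}(u)$ is not $\sigma$, which gives the next layer. There are $M=n^{2\gamma+o(1)}$ gates in total.

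*The graph.* Put $\theta_i=\Delta/f^i$. Since $2\gamma+\delta<1/2$, we have $\theta_i\ge Mn^{\Omega(1)}$ for all $i\le2k+2$.

Each gate $g$ becomes a *center* $z_g$, and each wire becomes an edge between centers. If $g$ lies in layer $i$ and feeds $\mathrm{out}(g)$ gates, attach
$$\lceil\theta_i\rceil-1-\mathrm{out}(g)=(1-o(1))\,\theta_i$$
private leaves to $z_g$. The degree of $z_g$ is less than $\theta_i+M\le\theta_{i-1}\le\Delta$. There are at most $M(\Delta+1)=o(n)$ nodes so far. Add a star with $\Delta$ leaves, and pad with isolated nodes.

With probability $1-o(1)$, both of the following hold.

1. No center has heads in the first $2k+2$ iterations. This fails with probability at most $2Mp_{2k+2}=o(1)$.
2. For each $i$, every center of layer $i$ has a leaf with heads in iteration $i$. This fails with probability at most $Mn^{-(1-o(1))c}=o(1)$.

**Claim.** If both hold, then a center $z_g$ of layer $i$ is active after iteration $i$ exactly when $g$ has value $1$.

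By the degree bound, neither $z_g$ nor any of its leaves lies in $H_j$ for $j<i$. So its leaves are not eligible before iteration $i$. By event 1, no center joins $U$ during these iterations. Hence $z_g$ and its leaves are active at the start of iteration $i$. By the same argument, so are the centers of layer $i+1$.

At that moment, the active degree of $z_g$ is $\lceil\theta_i\rceil-1$ plus the number of its active input centers. By induction on $i$, we have $z_g\in H_i$ exactly when some input of $g$ has value $1$. In that case a leaf joins $U$ by event 2, and $z_g$ becomes inactive. Otherwise no leaf is eligible, and $z_g$ stays active. This proves the claim.

*Reading the output.* Let $g$ lie in the last layer $i=2k+1$.

- If $g$ has value $0$, its leaves are eligible only in iteration $i$, since afterwards they have no active neighbor. Its leaves in $U$ are those with heads in iteration $i$.
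- If $g$ has value $1$, then $z_g$ still has $(1-o(1))\theta_i\ge\theta_{i+1}$ active leaves, so it lies in $H_{i+1}$. All its leaves with heads in iteration $i+1$ join $U$.

The numbers of leaves with heads in these two iterations are binomial. Their means are at most $c\ln n$ and at least $(2-o(1))c\ln n$, respectively. By a Chernoff bound, comparing the number of leaves in $U$ with $1.5c\ln n$ gives the value of $g$ with probability $1-o(1)$.

The sampler therefore yields each bit of $\pi^{2^k}$ with probability at least $2/3-o(1)$. It does so in $o(k)$ rounds with $O(N^{\varepsilon/\gamma})$ memory per machine, which contradicts Lemma 2. ∎

**Remark.** Section 3.1 of [18] (arXiv version) states that DegOrderedSparsify can be implemented in $O(\log_f\Delta\cdot\log\log n/\sqrt{\log_fn})$ rounds. For $f=2^{\log^{2/3}\Delta}$ and $\Delta=\lfloor\sqrt n\rfloor$, this is $o(\log_fn)$. If implementing the procedure means reproducing its output, the statement therefore contradicts Conjecture 1 for $\varepsilon<1/4$. The sparsity argument there counts the messages of sampled nodes, but not the communication behind the degree test.

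This does not affect the ruling set bounds of [18] for $\tilde O(m+n^{1+\varepsilon})$ total memory, because Sparsify can be used instead (Lemma 7). The bounds for $\tilde O(m)$ total memory rely on the degree test, so their proof needs a modified test. We do not claim that those bounds are false.

## 4 Consequences for $\beta$-Ruling Set Algorithms

The $\beta$-ruling set algorithm of [18] has parameters $f_1,\dots,f_{\beta-1}$, with $f_0=\Delta$. Stage $i<\beta$ is an $f_i$-sparse algorithm that runs for about $\log_{f_i}f_{i-1}$ rounds on a graph of degree about $f_{i-1}$. The last stage is treated as a 2-sparse algorithm that runs for about $\log f_{\beta-1}$ rounds on a graph of degree about $f_{\beta-1}$.

By Theorems 5 and 6, the leading term in the worst-case cost of simulating a stage is
$$C(R,\alpha,\Delta)=\frac{R}{\max\{\sqrt{\log_\alpha n},\ \log_\Delta n\}}.$$
We omit the factors of $\log n$ in the degrees, which can only increase this cost.

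**Proposition 13.** Let $\beta\ge2$ be a constant and let $f_0=n^{\Omega(1)}$. For every choice of $f_1,\dots,f_{\beta-1}\in[2,n]$, the largest of the quantities
$$C(\log_{f_i}f_{i-1},\,f_i,\,f_{i-1})\quad(1\le i<\beta),\qquad C(\log f_{\beta-1},\,2,\,f_{\beta-1})$$
is $\Omega(\log^{1/(2^{\beta+1}-2)}n)$.

*Proof.* Let $T\ge1$ be an upper bound on all of them, and put $x_i=\log n/\log f_i$. Then $x_0=O(1)$.

Stage $i$ gives $x_i/x_{i-1}\le T\max\{\sqrt{x_i},x_{i-1}\}$. Whichever term attains the maximum, $x_i\le T^2x_{i-1}^2$. By induction, $x_{\beta-1}=O(T^{2^\beta-2})$.

The last stage gives $\log n/x_{\beta-1}\le T\max\{\sqrt{\log n},x_{\beta-1}\}$, and hence $x_{\beta-1}\ge\sqrt{\log n}/T$. Together, these imply $T^{2^\beta-1}=\Omega(\sqrt{\log n})$. ∎

The stage attaining the maximum has polylogarithmic cost, so its parameters lie in the range of Theorem 5. Under Conjecture 1 and for $\varepsilon<1/2$, the exponent of [18] is therefore the best possible for this scheme when each stage is charged its worst-case simulation cost.

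## 5 Conclusions and Future Work

Assuming the 1-vs-2 cycles conjecture, the compression factor $\sqrt{\log_\alpha n}$ is optimal for sparse algorithms on high-degree graphs when $\varepsilon<1/2$. A faster ruling set algorithm must use more than the sparsity of the stages in [18], or use different stages.

Two questions remain. First, does Theorem 5 hold for $1/2\le\varepsilon<1$? Our restriction comes only from the quadratic size of the mesh of trees. Second, can Sparsify be sampled faster on undirected graphs? The proof of Theorem 10 uses directions to let one address gate control many later gates. With undirected edges, any of those gates could fire early and deactivate it. For $f\ge\log n$, any polynomial improvement on Lemma 7 would have to exploit the symmetry of the edges.
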